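\documentclass[journal,letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand\R{\mathbb R}
\newcommand\cP{\mathcal P}
\newcommand\cU{\mathcal U}
\newcommand\cI{\mathcal I}
\newcommand\cJ{\mathcal J}
\newcommand\cL{\mathcal L}
\newcommand\Fr{\mathrm F}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\nul{null}

\title{\LARGE\bf Asymptotic subadditivity of topological entropy for\\ smooth switched systems with diffuse interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The topological entropy of a network of $m$ switched nonlinear subsystems is bounded in terms of the entropies of the subsystems themselves. The subsystems are $C^\infty$, input-affine, drawn from a fixed finite family and confined to a compact set, and the interconnection matrix has bounded absolute row sums. Suppose that the interconnection is diffuse, meaning that its squared Frobenius norm is small relative to $m$, and that the mean switching frequency per subsystem is small. Then the entropy of the network is at most $\eta m$ plus the sum of the worst-case entropies of the driven modes, weighted by their active rates. The smallness thresholds depend on $\eta>0$ but not on $m$ or on the graph, and the loop gain need not be small. For constant symmetric interconnections without self-loops, diffuseness is also necessary for such a bound to hold for all subsystem models. The main tool is a version of the Yomdin--Buzzi bound on small-scale entropy, for time-varying systems with bounded derivatives, in which the error per state variable is independent of the dimension. As an application, bounded Lotka--Volterra ecosystems with increasingly diffuse interactions are shown to have vanishing entropy per species under arbitrary switching.
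\end{abstract}

\section{Introduction}\label{sec:intro}
Topological entropy measures how fast the number of distinguishable trajectories of a dynamical system grows with the time horizon. It was introduced in \cite{AKM}, given a metric formulation in \cite{Bowen}, and extended to time-varying dynamics in \cite{KS}. In control theory, it governs the data rate needed to estimate the state of a system over a digital channel \cite{Savkin,MP}.

A large system is usually given as an interconnection of small ones, and one would like to deduce its entropy from theirs. Bounds for interconnected nonlinear systems were obtained by Matveev et al.\ \cite{MPPF} using storage functions, and by Liberzon \cite{Lib} using a comparison matrix. Yang, Liberzon, and Hespanha \cite{YLH} treated switched interconnected systems. Their bounds are averages of matrix measures of Jacobian matrices, weighted by the active rates of the modes. Yang and Liberzon \cite{YL} considered general time-varying systems. They observed that the entropies of the uncoupled subsystems do not determine that of the interconnection, and left open when the latter can be bounded using the former.

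All of these bounds are computed from linearizations, which can be far from the true entropy. A scalar subsystem on a bounded interval has zero entropy under every bounded input. Yet a single unstable equilibrium makes the bounds of \cite{YLH} for a network of such subsystems proportional to its size.

For a network of \emph{fixed} size, smooth dynamics gives a better answer. The entropy of $C^\infty$ systems is upper semicontinuous \cite{Yomdin,Newhouse}, so sufficiently weak coupling adds little to the sum of the individual entropies. The reason is that a $C^\infty$ system produces little entropy below a sufficiently fine resolution \cite{Yomdin,Buzzi}; see \cite{BLY,BN} for rates. These estimates rest on the Yomdin--Gromov parametrization of semialgebraic sets \cite{Gromov}, and the resolution that they provide depends on the dimension. Even the polynomial bounds of \cite{BN} are for fixed dimension. They therefore give no range of coupling that is valid for networks of all sizes.

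Chaos per unit volume has been studied for partial differential equations \cite{Ruelle,CE}. For globally coupled systems, there are numerical studies of Lyapunov spectra \cite{Takeuchi} and a rigorous statistical theory, largely for uniformly expanding or hyperbolic units \cite{Tanzi}. We know of no earlier bound on the entropy of a network by the entropies of general smooth subsystems that is uniform in the size of the network.

The objective of this paper is to prove such a bound and to determine, for undirected networks, exactly when it holds. Section~\ref{sec:pre} contains the definitions.

In Section~\ref{sec:gen}, we show that a fixed resolution captures the entropy of a $C^\infty$ time-varying system up to a small error per state variable (Theorem~\ref{thm:tail}). The resolution depends on bounds for the derivatives in the $\infty$-norm, and not on the dimension. The proof does not use parametrizations of semialgebraic sets.

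In Section~\ref{sec:net}, we state the main result (Theorem~\ref{thm:net}). For $m$ smooth input-affine subsystems on a compact set, with a diffuse interconnection of bounded gain and slow switching on average, it gives
\[
h\le\limsup_{t\to\infty}\sum_{i=1}^m\sum_{p\in\cP}H_p\,\rho_p^i(t)+\eta m .
\]
Here $\rho_p^i$ is the active rate of mode $p$ in subsystem $i$, and $H_p$ is the supremum of the entropy of that mode over open-loop inputs. Thus the analysis of a large interconnected system is reduced to that of small time-varying ones. We then show that entropy is asymptotically additive for weakly coupled, periodically driven planar subsystems in a trapping region (Corollary~\ref{cor:planar}). We also show that diffuseness is necessary as well as sufficient for constant symmetric interconnections without self-loops (Theorem~\ref{thm:iff}).

Section~\ref{sec:eg} applies the results to the switched Lotka--Volterra model studied in \cite{YLH} and to phase oscillators. The proofs are in Section~\ref{sec:proof} and the appendix, and Section~\ref{sec:end} lists open questions.

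\emph{Notations:}
We write $|v|$ for the $\infty$-norm and $|v|_2$ for the Euclidean norm of a vector. Distances and diameters refer to the $\infty$-norm. The norm $\|\cdot\|$ of a linear or multilinear map is the one induced by $\infty$-norms; for a matrix it is the largest absolute row sum. The Frobenius norm is $\|\cdot\|_\Fr$, and $D^k$ is the $k$-th derivative with respect to the state. Cardinality is denoted by $\#$. Logarithms are natural, and $\log^+\lambda:=\max\{\log\lambda,0\}$.

\section{Preliminaries}\label{sec:pre}
\subsection{Entropy definitions}
Consider a time-varying system
\begin{equation}\label{eq:tv}
\dot x=F(t,x),\qquad x\in\R^n,
\end{equation}
with a nonempty compact initial set $K$. The function $F$ is measurable in $t$ and $C^r$ in $x$ for some $r\ge1$, and it is locally bounded together with these derivatives. We assume that the solution $\xi(t,x)$ from each $x\in K$ exists for all $t\ge0$.

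The \emph{$T$-diameter} of a subset of $K$ is its diameter in the metric $\max_{t\in[0,T]}|\xi(t,x)-\xi(t,\bar x)|$. Let $S(F,\varepsilon,T,K)$ be the least number of sets of $T$-diameter at most $\varepsilon$ that cover $K$. The \emph{entropy at resolution $\varepsilon$} and the \emph{topological entropy} are
\[
h_\varepsilon(F,K):=\limsup_{T\to\infty}\frac1T\log S(F,\varepsilon,T,K),\qquad
h(F,K):=\lim_{\varepsilon\searrow0}h_\varepsilon(F,K).
\]
Spanning and separated sets, as used in \cite{YLH}, give the same value of $h(F,K)$. Since $S$ is nondecreasing in $T$, the upper limit may be taken along the multiples of any positive number.

\subsection{Subsystems and their worst-case entropies}
A \emph{library} consists of the following data:
\begin{enumerate}
\item finitely many $C^\infty$ \emph{modes} $f_p:\R^d\times\R^l\to\R^d$, $p\in\cP$, each affine in its second argument, and a $C^\infty$ output function $g:\R^d\to\R^l$;
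\item for each $p$, a nonempty set $\cU_p\subset L^\infty(\R_{\ge0},\R^l)$ of \emph{nominal inputs}, which is weak-$*$ compact and invariant under the shifts $u\mapsto u(s+\cdot)$, $s\ge0$;
\item a nonempty compact set $X\subset\R^d$ that is positively invariant for $\dot x=f_p(x,u(t))$ for all $p\in\cP$ and $u\in\cU_p$;
\item a gain bound $a>0$.
\end{enumerate}
For example, $\cU_p$ may consist of all measurable inputs with values in a compact convex set, or of the shifts of one bounded periodic input, or of the zero input alone. With $f_{p,u}(t,x):=f_p(x,u(t))$, the \emph{worst-case entropy} of mode $p$ is
\begin{equation}\label{eq:H}
H_p:=\sup_{u\in\cU_p}h(f_{p,u},X).
\end{equation}
It is finite by Gr\"onwall's inequality. In each entropy in \eqref{eq:H}, the input is a known function of time.

\subsection{Networks}
A \emph{network} over the library is a system
\begin{equation}\label{eq:net}
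\dot x_i=f_{\sigma_i(t)}(x_i,u_i),\quad i=1,\dots,m,\qquad u=w(t)+A(t)\,y,
\end{equation}
where $u=(u_1,\dots,u_m)$ and $y=(g(x_1),\dots,g(x_m))$, together with a nonempty compact initial set $K$ from which all solutions stay in $X^m$. Each subsystem has its own switching signal $\sigma_i:\R_{\ge0}\to\cP$, which is right-continuous and has a finite number $N_i(T)$ of switches in $(0,T]$. The external input $w(t)\in\R^{ml}$ and the interconnection matrix $A(t)\in\R^{ml\times ml}$ are measurable, with $|w(t)|\le a$ and $\|A(t)\|\le a$. We view \eqref{eq:net} as a system \eqref{eq:tv} with $n=md$.

As in \cite{YLH}, the \emph{active rate} $\rho_p^i(t)$ is the fraction of $[0,t]$ on which $\sigma_i=p$. We define $\kappa\ge0$ and the mean switching frequency $\nu$ by
\[
\kappa^2:=\limsup_{T\to\infty}\frac1{mT}\int_0^T\|A(t)\|_\Fr^2\,dt,\qquad
\nu:=\limsup_{T\to\infty}\frac1{mT}\sum_{i=1}^mN_i(T),
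\]
and call the interconnection \emph{diffuse} when $\kappa$ is small. The \emph{input mismatch} $\gamma$ is the infimum of the numbers $c$ with the following property. For every solution from $K$, every $i$, and every bounded interval $[t_0,t_1)$ on which $\sigma_i$ has a constant value $p$, some $\hat u\in\cU_p$ satisfies $|u_i(t)-\hat u(t-t_0)|\le c$ almost everywhere on that interval. In particular, $\gamma=0$ if the nominal inputs include all inputs that the network produces.

\section{Entropy of general time-varying systems}\label{sec:gen}
Our first result bounds the entropy that is invisible at resolution $\varepsilon$. It is proved in Subsection~\ref{ssec:pf-tail}.

\begin{thm}\label{thm:tail}
For every integer $r\ge8$ and all $R,M\ge1$, there are constants $C>0$ and $\varepsilon_*\in(0,1)$ with the following property. Let \eqref{eq:tv} be a system of any dimension $n$ such that
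\begin{equation}\label{eq:der}
\|DF(t,x)\|\le R,\qquad\|D^kF(t,x)\|\le M\quad(2\le k\le r)
\end{equation}
for all $t\ge0$ and all $x$ within distance $1$ of the reachable set $\xi(t,K)$. Then
\begin{equation}\label{eq:tail}
h(F,K)\le h_\varepsilon(F,K)+n\Big(\frac{18R}{r}+\frac{C}{\log(1/\varepsilon)}\Big)\qquad\forall\,\varepsilon\in(0,\varepsilon_*].
\end{equation}
\end{thm}

Note that:
1) Condition \eqref{eq:der} only bounds absolute row sums of derivatives. Every variable may interact with every other, and the dependence on time is arbitrary.
2) For a family of systems with common bounds of every order, we may choose first $r$ and then $\varepsilon$. Hence $(h-h_\varepsilon)/n\to0$ as $\varepsilon\to0$, uniformly over the family.
3) In fixed dimension, a bound of order $nR/r$ is due to Yomdin and Buzzi \cite{Yomdin,Buzzi}, with a better numerical constant. What is new in \eqref{eq:tail} is that $C$ and $\varepsilon_*$ do not depend on $n$.

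\section{Entropy of switched interconnected systems}\label{sec:net}
\subsection{General switched interconnected systems}
The following theorem is the main result. It is proved in Subsection~\ref{ssec:pf-net}.

\begin{thm}\label{thm:net}
For every library and every $\eta>0$, there is a $\delta>0$ such that every network \eqref{eq:net} over the library, of any size $m$, with $\kappa,\nu,\gamma<\delta$ satisfies
\begin{equation}\label{eq:main}
h(F,K)\le\limsup_{t\to\infty}\sum_{i=1}^m\sum_{p\in\cP}H_p\,\rho_p^i(t)+\eta m .
\end{equation}
\end{thm}

Note that:
1) Diffuse coupling need not be weak. If subsystem $i$ receives the average of the outputs of its $\deg_i$ neighbors in a directed graph, then $\|A\|=1$ and $\kappa^2=(l/m)\sum_i1/\deg_i$. So every graph with large degrees is covered, at any fixed gain.
2) The subsystems may switch asynchronously, and the total switching frequency $m\nu$ may be arbitrarily large. The topology $A(t)$ and the input $w(t)$ may switch arbitrarily fast.
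3) No hyperbolicity or contraction is assumed.
4) The threshold $\delta$ comes in part from a compactness argument and is not explicit.

\begin{rmk}
The coefficients $H_p$ cannot be lowered. Take $A=0$, $\sigma_i\equiv p$, $w_i=u\in\cU_p$ for all $i$, and $K=X^m$, with $a$ large enough to allow these inputs. Products of covers and of separated sets give $h(F,K)=m\,h(f_{p,u},X)$. A condition on $\nu$ is natural as well, since periodic switching between planar flows can create a horseshoe \cite{CY}. Fast switching can instead be modeled as part of the input, as in Section~\ref{sec:eg}; it is then accounted for in \eqref{eq:H}.
\end{rmk}

For weak coupling, the entropies of the isolated modes suffice.

\begin{cor}\label{cor:weak}
Consider a library with $\cU_p=\{0\}$ for all $p$. For every $\eta>0$, there is a $\delta>0$ such that every network over it with $w=0$, $\sup_t\|A(t)\|<\delta$ and $\nu<\delta$ satisfies
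\[
h(F,K)\le\limsup_{t\to\infty}\sum_{i=1}^m\sum_{p\in\cP}h\big(f_p(\cdot,0),X\big)\,\rho_p^i(t)+\eta m .
\]
\end{cor}
\begin{proof}
We have $\kappa\le\sqrt l\,\sup_t\|A(t)\|$ and $\gamma\le\sup_t\|A(t)\|\max_X|g|$, so Theorem~\ref{thm:net} applies.
\end{proof}

This bound has the form of the active-rate bounds in \cite{YLH}, with true entropies in place of matrix measures. The bounds of \cite{YLH} remain useful, as they are explicit and require only $C^1$ modes and no smallness condition.

For periodically driven planar subsystems, including periodically switched ones, there is a matching lower bound. The proof is in Subsection~\ref{ssec:pf-planar}.

\begin{cor}\label{cor:planar}
Let $d=2$, let $f$ be a single $C^\infty$ input-affine mode with $C^\infty$ output $g$, and let $w_*$ be a bounded input of period $1$. Suppose that a nonempty compact set $X$ is positively invariant, from every initial time, under all inputs within some fixed positive distance of $w_*$. Suppose also that the period map of $\dot x=f(x,w_*(t))$ sends $X$ into its interior, and let $h_0$ be the entropy of this system on $X$. Then for every $\eta>0$ there is a $\delta>0$ such that, for all $m$, every system \eqref{eq:net} with $w_i=w_*$ for all $i$ and $\sup_t\|A(t)\|<\delta$ satisfies
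\[
|h(F,X^m)-mh_0|\le\eta m .
\]
\end{cor}

\subsection{Undirected interconnections}
By a \emph{model} we mean a library with one mode $f$, whose nominal inputs are all measurable inputs with values in a cube $[-b,b]^l\supset g(X)$, and with $a=1$. Denote its worst-case entropy by $H$. Call $A=[a_{ij}]\in\R^{m\times m}$ \emph{undirected} if it is symmetric, has zero diagonal, and satisfies $\|A\|\le1$. Let $h(A)$ be the entropy on $X^m$ of the time-invariant network
\begin{equation}\label{eq:und}
\dot x_i=f\Big(x_i,\sum_{j=1}^ma_{ij}\,g(x_j)\Big),\qquad i=1,\dots,m.
\end{equation}
On $X^m$ all inputs lie in the cube, so $X^m$ is positively invariant by Nagumo's tangency criterion, and $\gamma=\nu=0$. The next result identifies the undirected networks on which entropy is asymptotically subadditive. It is proved in Subsection~\ref{ssec:pf-iff}.

\begin{thm}\label{thm:iff}
For a sequence of undirected matrices $A_k\in\R^{m_k\times m_k}$, the following are equivalent:
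\begin{enumerate}
\item[(a)] $\|A_k\|_\Fr^2/m_k\to0$;
\item[(b)] $\limsup_kh(A_k)/m_k\le H$ for every model;
\item[(c)] $h(A_k)/m_k\to0$ for every model with $H=0$.
\end{enumerate}
Moreover, for every $\theta\in(0,1/2]$ there is a model with $H=0$ such that every undirected $A\in\R^{m\times m}$ with $\|A\|_\Fr^2\ge2\theta m$ satisfies
\begin{equation}\label{eq:lower}
h(A)\ge\frac{\log2}{32}\,\theta^3m .
\end{equation}
\end{thm}

\section{Examples}\label{sec:eg}
Both examples use the fact that $H_p=0$ when $X$ is an interval or a circle (cf.\ \cite{KS}). Indeed, solutions on an interval are ordered and uniformly Lipschitz in time. If two of them differ by $\varepsilon$ at some time in $[0,T]$, the area between their graphs over $[0,T+1]$ is at least some $c(\varepsilon)>0$. The areas between consecutive solutions add up to $O(T)$, so separated sets have $O(T)$ elements. On a circle, the same argument applies to lifts.

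\subsection{Switched Lotka--Volterra ecosystems}
Consider the model used in \cite{YLH},
\begin{equation}\label{eq:lv}
\dot x_i=\Big(\alpha_\sigma^i+\sum_{j=1}^ma_\sigma^{ij}x_j\Big)x_i,\qquad i=1,\dots,m,
\end{equation}
with one switching signal $\sigma$ and active rates $\rho_p(t)$. Fix $b\ge1$ and suppose that, for all $i$ and $p$,
\begin{equation}\label{eq:lvc}
|\alpha_p^i|\le b,\qquad\sum_j|a_p^{ij}|\le b,\qquad a_p^{ii}+\sum_{j\ne i}\max\{a_p^{ij},0\}\le-1/b .
\end{equation}
Then $K=[0,b^2]^m$ is positively invariant. System \eqref{eq:lv} is a network with the single mode $f(x,u)=u^{(1)}x+u^{(2)}x^2$, output $g(x)=(x,0)$, set $X=[0,b^2]$, and inputs
\[
u_i^{(1)}=\alpha_\sigma^i+\sum_{j\ne i}a_\sigma^{ij}x_j,\qquad u_i^{(2)}=a_\sigma^{ii}.
\]
These lie in the compact convex set $\{u:|u|\le b+b^3,\ u^{(1)}+b^2u^{(2)}\le0\}$. We take as nominal all inputs with values in this set; they leave $X$ positively invariant. Then $H=\nu=\gamma=0$. By Theorem~\ref{thm:net}, for every $\eta>0$ there is a $\delta>0$, depending only on $b$ and $\eta$, such that
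\[
\limsup_{t\to\infty}\sum_p\rho_p(t)\,\frac1m\sum_{i\ne j}(a_p^{ij})^2<\delta^2\quad\Longrightarrow\quad h(F,K)\le\eta m .
\]
The left-hand quantity is at most $b\max_{p,\,i\ne j}|a_p^{ij}|$. So under \eqref{eq:lvc}, the entropy per species tends to zero with the largest interaction coefficient between distinct species, uniformly over all switching signals. The total interaction felt by each species may remain of order one.

For comparison, the origin is an equilibrium in $K$, and the eigenvalues there are the $\alpha_p^i$. If $\max_i\alpha_p^i\ge1$ in every mode, then the general and network-level upper bounds of \cite{YLH} are at least $m$, for every choice of norms.

\subsection{Phase oscillators}
Consider the Kuramoto-type network
\[
\dot\varphi_i=\omega_i(t)+\sum_ja_{ij}(t)\sin(\varphi_j-\varphi_i),
\]
with $|\omega_i(t)|\le a$ and $\sum_j|a_{ij}(t)|\le a$. Each oscillator evolves on the unit circle in $\R^2$ and is affine in the input $(\omega_i,\sum_ja_{ij}\cos\varphi_j,\sum_ja_{ij}\sin\varphi_j)$. Hence the entropy is $o(m)$ along every sequence of such networks with $\kappa\to0$. This includes all-to-all coupling $a_{ij}=c/m$ for every fixed $c$ and all bounded frequencies.

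\section{Proofs of main results}\label{sec:proof}
The lemmas stated in this section are proved in the appendix.

\subsection{Transition maps and zero sets in high dimension}
\begin{lem}\label{lem:flow}
Assume \eqref{eq:der}. There is a constant $c_0\ge1$, depending only on $r$, $R$ and $M$, such that the following holds for all $x\in K$, $t_0\ge0$ and $L>0$. A solution that is at distance $\beta<e^{-RL}$ from $\xi(t_0,x)$ at time $t_0$ stays within $e^{RL}\beta$ of $\xi(t,x)$ on $[t_0,t_0+L]$. On the open ball of radius $e^{-RL}$ about $\xi(t_0,x)$, the transition map $G$ from time $t_0$ to time $t_0+L$ satisfies
\[
\|DG\|\le e^{RL},\qquad\|D^kG\|\le c_0e^{kRL}\quad(2\le k\le r).
\]
\end{lem}

For a matrix $B$ and $s>0$, let $\nul_s(B)$ be the largest dimension of a subspace on which $|Bv|_2\le s|v|_2$. Equivalently, it is the number of eigenvalues of $B^\top B$ that are at most $s^2$. The next lemma is a quantitative transversality estimate in the spirit of \cite{YC}. Its essential feature is that the constant is only exponential in the number of variables.

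\begin{lem}\label{lem:zero}
For every integer $r\ge3$ there is a constant $C_r\ge2$ with the following property. Let $0<s\le\delta\le1$ and $N'\le N$. Let $\Psi$ be a $C^r$ map from a neighborhood of $[-1,1]^N$ to $\R^{N'}$ such that, on this cube,
\[
\|D^j\Psi\|\le1\quad(2\le j<r),\qquad\|D^r\Psi\|\le s^2 .
\]
Then for every $k\ge0$, the set
\[
Z:=\{z\in[-1,1]^N:\Psi(z)=0,\ \nul_s(D\Psi(z))\le k\}
\]
can be covered by at most $C_r^N\delta^{-k}$ sets of diameter at most $\delta$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{ssec:pf-tail}
We repeatedly square the resolution, and each time apply Lemma~\ref{lem:zero} to whole sampled trajectories. The sampling period doubles at every step, so the costs coming from $C_r^N$ form a geometric series. The costs coming from $\delta^{-k}$ are all controlled by one determinant.

Let $L_0\ge1$ be an integer with $e^{RL_0}\ge c_0$. For $j\ge0$, define
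\[
L_j:=2^jL_0,\quad\theta_j:=e^{-2RL_j},\quad\varepsilon_j:=\theta_j^2,\quad\delta_j:=\theta_j^3,\quad s_j:=\theta_j^{(r-2)/2}.
\]
Then $\varepsilon_{j+1}=\theta_j^4$, and $s_j\le\delta_j$ because $r\ge8$. Fix $J\ge1$ and a positive multiple $T$ of $L_J$. For $x\in K$, let $\Phi_x(t,t')$ be the state-transition matrix of the linearization along $\xi(\cdot,x)$. Define $\cL_x:\R^{n(T+1)}\to\R^{nT}$ and $k_j(x)$ by
\[
\cL_x(v_0,\dots,v_T):=\big(v_{t+1}-\Phi_x(t+1,t)\,v_t\big)_{0\le t<T},\qquad k_j(x):=\nul_{s_j}(\cL_x).
\]

\emph{Step 1: one refinement.}
Let $Y\subset K$ be a nonempty set of $T$-diameter at most $\varepsilon_j$ on which $k_j(x)$ has a constant value $k$. We claim that $Y$ is a union of at most
\begin{equation}\label{eq:refine}
C_r^{\,n(T/L_j+1)}\,\delta_j^{-k}
\end{equation}
sets of $T$-diameter at most $\varepsilon_{j+1}$.

Put $q:=T/L_j$ and $N:=n(q+1)$. Choose $\bar x\in Y$ and write $\bar x_i:=\xi(iL_j,\bar x)$. To each $x\in Y$ associate
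\[
z(x):=\big((\xi(iL_j,x)-\bar x_i)/\varepsilon_j\big)_{0\le i\le q}\in[-1,1]^N .
\]
Let $G_i$ be the transition map from time $iL_j$ to time $(i+1)L_j$, and set
\[
\Psi(z_0,\dots,z_q):=\Big(z_{i+1}-\frac{G_i(\bar x_i+\varepsilon_jz_i)-\bar x_{i+1}}{\varepsilon_j}\Big)_{0\le i<q}.
\]
Then $\Psi(z(x))=0$. As $\varepsilon_j<e^{-RL_j}$, Lemma~\ref{lem:flow} shows that $\Psi$ is defined near the cube and satisfies
\[
\|D^\ell\Psi\|\le c_0e^{\ell RL_j}\varepsilon_j^{\ell-1}\le\theta_j^{-\ell}\theta_j^{2\ell-2}=\theta_j^{\ell-2}\qquad(2\le\ell\le r).
\]
So the hypotheses of Lemma~\ref{lem:zero} hold with $s=s_j$ and $\delta=\delta_j$.

To compare $D\Psi(z(x))$ with $\cL_x$, extend $v=(v_0,\dots,v_q)$ to $\tilde v\in\R^{n(T+1)}$ by
\[
\tilde v_t:=\Phi_x(t,iL_j)\,v_i\quad\big(iL_j\le t<(i+1)L_j\big),\qquad\tilde v_T:=v_q .
\]
This extension is linear, with $|\tilde v|_2\ge|v|_2$ and $|\cL_x\tilde v|_2=|D\Psi(z(x))v|_2$. Hence $\nul_{s_j}(D\Psi(z(x)))\le k$.

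Lemma~\ref{lem:zero} now divides $Y$ into at most \eqref{eq:refine} pieces, on each of which $z(x)$ varies by at most $\delta_j$. Two solutions from one piece differ by at most $\varepsilon_j\delta_j=\theta_j^5$ at the sampling times. By Lemma~\ref{lem:flow}, they differ by at most $e^{RL_j}\theta_j^5\le\varepsilon_{j+1}$ on $[0,T]$. This proves the claim.

\emph{Step 2: summing over scales.}
We bound the number of small singular values through a determinant, a device familiar from spectral theory \cite{CS,Lueck}. Let $\lambda_1,\dots,\lambda_{nT}$ be the singular values of $\cL_x$. Deleting the first $n$ columns of $\cL_x$ leaves a triangular matrix with unit diagonal. The Cauchy--Binet formula therefore gives $\prod_i\lambda_i\ge1$. Each row of $\cL_x$ has squared Euclidean norm at most $1+e^{2R}$. By concavity of the logarithm and $R\ge1$,
\begin{equation}\label{eq:det}
2\sum_i\log^+\frac1{\lambda_i}\le2\sum_i\log^+\lambda_i\le\sum_i\log(1+\lambda_i^2)\le nT\log(2+e^{2R})\le\frac94\,nRT .
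\end{equation}
We have $k_j(x)=n+\#\{i:\lambda_i\le s_j\}$. The numbers $\log(1/s_j)$ double with $j$, so for each $i$,
\[
\sum_{j:\,s_j\ge\lambda_i}\log(1/s_j)\le2\log^+(1/\lambda_i).
\]
Also, $\log(1/\delta_j)=\frac6{r-2}\log(1/s_j)\le\frac8r\log(1/s_j)$. Together with \eqref{eq:det}, this gives
\begin{equation}\label{eq:sum}
\sum_{j<J}k_j(x)\log\frac1{\delta_j}\le\frac{18nRT}{r}+n\sum_{j<J}\log\frac1{\delta_j}\qquad\forall\,x\in K .
\end{equation}

\emph{Step 3: counting.}
Take a minimal cover of $K$ by sets of $T$-diameter at most $\varepsilon_0$. Split each set according to the value of $(k_0(x),\dots,k_{J-1}(x))$, for which there are at most $(nT+n+1)^J$ possibilities. Then apply Step~1 for $j=0,\dots,J-1$ in turn. By \eqref{eq:refine}, \eqref{eq:sum} and $\sum_j1/L_j\le2/L_0$,
\[
\log S(F,\varepsilon_J,T,K)\le\log S(F,\varepsilon_0,T,K)+nT\Big(\frac{2\log C_r}{L_0}+\frac{18R}r\Big)+J\log(nT+n+1)+n\sum_{j<J}\log\frac{C_r}{\delta_j}.
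\]
Divide by $T$, let $T\to\infty$, and then let $J\to\infty$. We obtain
\[
h(F,K)\le h_{\varepsilon_0}(F,K)+n\Big(\frac{2\log C_r}{L_0}+\frac{18R}r\Big).
\]
Finally, take $L_0=\lfloor\log(1/\varepsilon)/(4R)\rfloor$. This is admissible for all $\varepsilon$ below a threshold depending only on $R$ and $c_0$. Then $\varepsilon_0\ge\varepsilon$ and $L_0\ge\log(1/\varepsilon)/(8R)$, so \eqref{eq:tail} holds with $C=16R\log C_r$. \qed

\subsection{Covers for subsystems and for their inputs}
The first lemma makes \eqref{eq:H} uniform in the input. It uses the compactness argument behind Bowen's bound for the entropy of an extension \cite{Bowen}.

\begin{lem}\label{lem:unif}
For every library and all $\varepsilon,\eta>0$, every sufficiently large $L$ satisfies
\[
S(f_{p,u},\varepsilon,L,X)\le e^{(H_p+\eta)L}\qquad\forall\,p\in\cP,\ u\in\cU_p .
\]
\end{lem}

The second lemma says that a diffuse interconnection produces few inputs that are distinguishable in mean square.

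\begin{lem}\label{lem:input}
For every library and every $\beta>0$, there is a constant $C_\beta$ with the following property. For every network and every interval $\Delta$ of integer length $L\ge1$, the set $K$ can be partitioned into at most $\exp\big(C_\beta\int_\Delta\|A(t)\|_\Fr^2\,dt\big)$ classes, such that the inputs $u,\bar u$ along any two solutions from one class satisfy
\[
\int_\Delta|u(t)-\bar u(t)|_2^2\,dt\le\beta^2mL .
\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:net}}\label{ssec:pf-net}
It suffices to prove \eqref{eq:main} with $6\eta$ in place of $\eta$. All constants below depend only on the library and on $\eta$.

\emph{Step 1: choice of constants.}
The derivatives of $f_p$ and $g$ are bounded on bounded sets, and $|w|,\|A\|\le a$. By the product rule, each $\|D^kF\|$ with $k\ge1$ is bounded within distance $1$ of $X^m$ by a constant that depends only on $k$ and the library. Apply Theorem~\ref{thm:tail} with $n=md$, choosing first $r$ and then $\varepsilon$. This gives an $\varepsilon>0$ such that all networks satisfy
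\begin{equation}\label{eq:eps}
h(F,K)\le h_\varepsilon(F,K)+\eta m .
\end{equation}

The trajectories of the subsystems lie in $X$ and have a common Lipschitz constant. We apply the Arzel\`a--Ascoli theorem on unit intervals. It gives a $c_1>0$ such that, on any interval of integer length $L$, all these curves can be divided into at most $e^{c_1L}$ groups of uniform diameter at most $\varepsilon$.

Fix an integer $L\ge(\log2)/\eta$ for which Lemma~\ref{lem:unif} holds with $\varepsilon/3$ and $\eta$. Consider two solutions $x,\hat x$ of one mode on an interval $\Delta$ of length $L$. Suppose that they start from the same state and stay in $X$, and that the second is driven by a nominal input. By Gr\"onwall's inequality, there is a $c_2>0$ such that their inputs $v,\hat v$ satisfy
\begin{equation}\label{eq:gron}
\max_\Delta|x-\hat x|\le\frac{c_2}L\int_\Delta|v-\hat v|\,dt .
\end{equation}
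Choose $\beta>0$ and then $\delta>0$ so that
\[
c_1\beta\le\eta,\qquad2c_2\sqrt\beta\le\varepsilon/3,\qquad\delta\le\sqrt\beta,\qquad C_\beta\delta^2\le\eta,\qquad c_1L\delta\le\eta .
\]

\emph{Step 2: one time block.}
Consider a network with $\kappa,\nu,\gamma<\delta$ and a block $\Delta=[t_0,t_0+L]$. Let $N_\Delta$ be the total number of switches in its interior. Take a class from Lemma~\ref{lem:input}, and fix one solution from it, with input $\bar u$. Suppose that subsystem $i$ does not switch inside $\Delta$, and let $p_i$ be its mode. Since $\gamma<\delta$, we can fix $\hat u_i\in\cU_{p_i}$ with $|\bar u_i(t)-\hat u_i(t-t_0)|\le\sqrt\beta$ almost everywhere on $\Delta$.

For any solution from the class, with input $u$, call $i$ \emph{deviant} if $\int_\Delta|u_i-\bar u_i|_2^2\,dt>\beta L$. At most $\beta m$ indices are deviant. Split the class into at most $2^m$ parts according to the set of deviant indices. Then split each part further, once for each $i$, as follows.
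\begin{itemize}
\item If $i$ is deviant or switches inside $\Delta$, record which of the $e^{c_1L}$ groups contains the curve $x_i|_\Delta$.
\item Otherwise, fix a cover of $X$ by at most $e^{(H_{p_i}+\eta)L}$ sets of $L$-diameter at most $\varepsilon/3$ for the input $\hat u_i$. Record a member of this cover that contains $x_i(t_0)$.
\end{itemize}
In the second case, the mean of $|u_i(t)-\hat u_i(t-t_0)|$ over $\Delta$ is at most $2\sqrt\beta$. By \eqref{eq:gron}, $x_i$ stays within $\varepsilon/3$ of the solution from $x_i(t_0)$ driven by $\hat u_i$. So in both cases, equal records imply that the $i$-th components differ by at most $\varepsilon$ on $\Delta$.

We have partitioned $K$ into sets whose solutions are $\varepsilon$-close on $\Delta$. Since $H_p\ge0$, the logarithm of the number of these sets is at most
\[
C_\beta\int_\Delta\|A\|_\Fr^2\,dt+m\log2+(\beta m+N_\Delta)\,c_1L+\sum_{i=1}^m\int_\Delta H_{\sigma_i(t)}\,dt+\eta mL .
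\]

\emph{Step 3: all blocks.}
For a multiple $T$ of $L$, take the common refinement of the partitions for the consecutive blocks in $[0,T]$. Its members have $T$-diameter at most $\varepsilon$. Summing the last bound over the blocks and letting $T\to\infty$, we get
\[
h_\varepsilon(F,K)\le\limsup_{T\to\infty}\sum_{i=1}^m\sum_{p\in\cP}H_p\,\rho_p^i(T)+m\Big(C_\beta\kappa^2+\frac{\log2}L+c_1\beta+c_1L\nu+\eta\Big).
\]
Each of the five terms in parentheses is at most $\eta$. Combining this with \eqref{eq:eps} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:planar}}\label{ssec:pf-planar}
For small $\delta$, the invariance assumption keeps all solutions from $X^m$ in $X^m$. Take the shifts of $w_*$ as nominal inputs. Since $X$ is positively invariant, the entropy on $X$ under $w_*(s+\cdot)$ is nondecreasing in $s$. It is also periodic in $s$, so it equals $h_0$. The upper bound now follows from Theorem~\ref{thm:net}, as in Corollary~\ref{cor:weak}.

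For the lower bound we may assume $h_0>\eta$. Cut off $f$ far from $X$, so that the period map $\phi$ extends to a $C^\infty$ diffeomorphism of the sphere. By the variational principle, $\phi|_X$ has an ergodic measure of entropy greater than $h_0-\eta$. Its support lies in $\phi(X)$, and hence in the interior of $X$. Katok's theorem \cite[Th.~S.5.9]{KH} states that, for a smooth surface diffeomorphism, every neighborhood of the support of an ergodic measure of positive entropy contains compact hyperbolic sets of almost that entropy. So the interior of $X$ contains a hyperbolic set $\Lambda$ of entropy greater than $h_0-\eta$.

We shadow its orbits in the $\infty$-norm, which makes the constants independent of $m$ (cf.\ \cite{MS}). Let $\phi_m$ be the product of $m$ copies of $\phi$, and let $G_k$ be the transition map of the network from time $k$ to time $k+1$. By Gr\"onwall's inequality, $|G_k-\phi_m|=O(\delta)$ on $X^m$, uniformly in $k$ and $m$. Let $z_0,\dots,z_T$ be an orbit of $\phi_m$ in $\Lambda^m$, and let $\beta>0$ be small. For $v=(v_0,\dots,v_T)$ with $|v|\le\beta$, the equations $z_{k+1}+v_{k+1}=G_k(z_k+v_k)$ take the form
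\[
v_{k+1}-D\phi_m(z_k)\,v_k=e_k(v),\qquad|e_k(v)|\le c\,(\beta^2+\delta),
\]
with $e_k$ continuous. By hyperbolicity, the linear operator on the left has a linear right inverse of norm at most some $c'$: sum stable components forward and unstable components backward. As the operator acts on each subsystem separately, $c$ and $c'$ are independent of $m$, $T$ and the orbit.

Choose $\beta$ so small that $cc'\beta\le1/2$ and that the maximal number of $3\beta$-separated orbit segments in $\Lambda$ has upper growth rate greater than $h_0-\eta$. Then choose $\delta$ with $cc'\delta\le\beta/2$. Brouwer's theorem gives a solution with $|v|\le\beta$. Products of $3\beta$-separated sets in $\Lambda$ thus yield $\beta$-separated solutions of the network, and $h(F,X^m)\ge m(h_0-\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}\label{ssec:pf-iff}
Theorem~\ref{thm:net}, applied with the interconnection matrices $A_k\otimes I_l$, shows that (a) implies (b). Clearly (b) implies (c). If (a) fails, then for some $\theta$ we have $\|A_k\|_\Fr^2\ge2\theta m_k$ along a subsequence, and \eqref{eq:lower} contradicts (c). It remains to prove \eqref{eq:lower}.

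\emph{Step 1: many nearly isolated pairs.}
Call $\{i,j\}$ a \emph{heavy edge} if $|a_{ij}|\ge\theta$. Since $\sum_ja_{ij}^2\le\max_j|a_{ij}|\le1$, at least $\theta m$ indices lie on a heavy edge. Each index lies on at most $1/\theta$ of them. A greedy choice thus gives at least $\theta^2m/4$ disjoint heavy edges.

Select each of these independently with probability $\theta/8$. Given that $\{i,j\}$ is selected, consider the sum of $|a_{ik}|+|a_{jk}|$ over the endpoints $k$ of the other selected edges. Its expectation is at most $\theta/4$, so it exceeds $\theta/2$ with probability at most $1/2$. Discard the edges for which it does. For some outcome, $q\ge\theta^3m/64$ edges remain.

List one endpoint of each remaining edge in $\cI$, and the other endpoints in the same order in $\cJ$. In each row of the $q\times q$ submatrices $A_{\cI\cJ}$ and $A_{\cJ\cI}$, the diagonal entry has modulus at least $\theta$, and the moduli of the other entries sum to at most $\theta/2$.

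\emph{Step 2: the model.}
Let $\chi:\R/\mathbb Z\to[0,1]$ be a nonzero $C^\infty$ function supported in $(0,1/4)$, and choose $c$ with $c\int_0^1\chi^2=4/\theta$. On the torus $X=(\R/\mathbb Z)^2$ with coordinates $(\varphi,z)$, consider
\[
\dot\varphi=1,\qquad\dot z=c\,\chi(\varphi)\,u,\qquad g(\varphi,z)=\chi(\varphi+\tfrac12)\sin2\pi z,\qquad|u|\le1 .
\]
Embed $X$ in $\R^4$ and extend the two vector fields and $g$ smoothly. For every input, the time-$t$ map on $X$ has Lipschitz constant $O(1+t)$. Hence $H=0$.

\emph{Step 3: counting solutions.}
In \eqref{eq:und}, take $\varphi_i(0)=0$ on $\cI$, $\varphi_i(0)=1/2$ on $\cJ$, and $\varphi_i(0)=1/4$ elsewhere. Modulo $1$, the vector $z_\cI$ moves only for $t\in(0,1/4)$, when only $\cJ$ has nonzero outputs. Likewise, $z_\cJ$ moves only for $t\in(1/2,3/4)$, when only $\cI$ has nonzero outputs. Therefore $v_0=z_\cI(0)$, $v_1=z_\cJ(0)$, $v_2=z_\cI(1/2)$, $v_3=z_\cJ(1),\dots$ are determined modulo $1$ by
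\begin{equation}\label{eq:rec}
\frac4\theta\,B_k\sin(2\pi v_k)+v_{k-1}-v_{k+1}=0,\qquad k\ge1 .
\end{equation}
Here the sine acts entrywise, $B_k=A_{\cI\cJ}$ for odd $k$, and $B_k=A_{\cJ\cI}$ for even $k$.

We now argue as in the anti-integrable limit \cite{AA}. Fix an integer $T\ge1$ and set $v_0=v_{T+1}=0$. Assign to each of the $qT$ entries of $v_1,\dots,v_T$ one of the intervals $[-1/8,1/8]$ and $[3/8,5/8]$. On each interval $|\sin2\pi v|\le1/\sqrt2$, and the values at the two endpoints are $1/\sqrt2$ and $-1/\sqrt2$.

Suppose that one entry is at an endpoint of its interval. In the corresponding component of \eqref{eq:rec}, the diagonal term then has modulus at least $2\sqrt2$, while the other terms total at most $\sqrt2+3/4$. So this component has opposite signs on the two opposite faces of the box. By the Poincar\'e--Miranda theorem, \eqref{eq:rec} for $1\le k\le T$ has a solution in the box.

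The two intervals are $1/4$ apart on the circle. We have thus found $2^{qT}$ solutions of \eqref{eq:und} that are separated by a fixed amount on $[0,T/2]$. Hence $h(A)\ge2q\log2$, which gives \eqref{eq:lower}. \qed

\section{Conclusion}\label{sec:end}
For smooth input-affine subsystems on a compact set, a diffuse interconnection of bounded gain and slow switching add only a small amount of entropy per subsystem to the weighted sum of the worst-case entropies, whatever the size of the network. For undirected networks, diffuseness is exactly the condition under which this holds for all models. The proof rests on a bound for small-scale entropy that is uniform in the dimension.

Three questions remain open. The first is to find the necessary and sufficient condition for directed networks, which must take cascades into account. The second is to obtain explicit thresholds for specific libraries. The third is to treat interconnections that are bounded only in the Euclidean operator norm, such as random matrices with entries of order $m^{-1/2}$.

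\appendix[Proofs of technical lemmas]
\subsection{Proof of Lemma~\ref{lem:flow}}
Gr\"onwall's inequality applies as long as the two solutions are within distance $1$, and it shows that they remain so on $[t_0,t_0+L]$. This proves the first assertion. Let $G_t$ be the transition map from $t_0$ to $t_0+t$, for $0\le t\le L$. The variational equation gives $\|DG_t\|\le e^{Rt}$.

For $k\ge2$, we have $D^kG_0=0$ and $\partial_tD^kG_t=DF\,D^kG_t+E_k(t)$. Here $E_k$ is a sum of terms $D^jF(D^{k_1}G_t,\dots,D^{k_j}G_t)$ with $j\ge2$ and $k_1+\dots+k_j=k$, and the number of terms depends only on $k$. By induction, $\|E_k(t)\|\le c_ke^{kRt}$, where $c_k$ depends only on $k$, $R$ and $M$. Variation of constants gives
\[
\|D^kG_t\|\le c_k\int_0^te^{R(t-t')}e^{kRt'}\,dt'\le c_ke^{kRt},
\]
since $(k-1)R\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:zero}}
We use three classical results.
\begin{itemize}
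\item \emph{Milnor's bound} \cite{Milnor}: a subset of $\R^N$ defined by polynomial equations of degree at most $r$ has at most $r(2r-1)^{N-1}\le(2r)^N$ connected components.
\item \emph{B\'ezout's inequality}: $q$ polynomial equations of degree at most $r$ in $q$ variables have at most $r^q$ solutions with nonsingular Jacobian matrix.
\item \emph{Vaaler's theorem} \cite{Vaaler}: the intersection of a cube $[-s,s]^N$ with a $q$-dimensional linear subspace has $q$-dimensional volume at least $(2s)^q$.
\end{itemize}
We also need the following covering bound, proved by a standard argument that goes back to Vitushkin (see \cite{YC}).

\begin{lem}\label{lem:var}
Let $1\le q\le N$, let $P:\R^N\to\R^q$ be polynomial of degree at most $r$, and let $b$ be a regular value of $P$. For $0<\delta\le1$, the set $P^{-1}(b)\cap[-2,2]^N$ can be covered by at most $(32r)^N\delta^{-(N-q)}$ cubes of side $\delta$.
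\end{lem}
\begin{proof}
The set $V:=P^{-1}(b)$ is empty or a manifold of dimension $k:=N-q$. Its projection onto any $k+1$ coordinates has measure zero. So we can translate the coordinate grid of mesh $\delta$ in such a way that $V$ misses every intersection of grid hyperplanes of codimension greater than $k$.

The faces of the grid cubes that meet $[-2,2]^N$ involve at most $7/\delta$ hyperplanes in each direction. These determine at most $\sum_{j\le k}\binom Nj(7/\delta)^j\le8^N\delta^{-k}$ affine subspaces of codimension at most $k$, including $\R^N$ itself.

Suppose that such a closed cube meets $V$. Take a face of least dimension that meets $V$, possibly the cube itself, and let $\Pi$ be its affine hull. Then $V$ misses the relative boundary of the face, so the face contains a whole component of $V\cap\Pi$. For each $\Pi$ there are at most $(2r)^N$ components, and each lies in at most $2^N$ cubes. Multiplying the three bounds proves the lemma.
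\end{proof}

We now prove Lemma~\ref{lem:zero}. The idea is that a fraction of $Z$ that is at worst exponentially small in $N$ lies near a single algebraic manifold of dimension about $k$.

Put $k':=k+Ns^2$. Since $\delta^{-s^2}\le s^{-s^2}\le2$, we have $\delta^{-k'}\le2^N\delta^{-k}$. So it suffices to find a cover by $C^N\delta^{-k'}$ sets, with $C$ depending only on $r$. If $k'\ge N$, a grid with at most $(3/\delta)^N$ cubes will do. Assume therefore that $k'<N$.

\emph{Step 1: polynomial approximation.}
Let $P$ be the Taylor polynomial of $\Psi$ of degree $r-1$ at $0$. Then
\begin{equation}\label{eq:taylor}
|P-\Psi|\le s^2\ \text{ and }\ \|DP-D\Psi\|\le s^2/2\ \text{ on }[-1,1]^N,\qquad\|D^2P\|\le e^2<8\ \text{ on }[-2,2]^N .
\end{equation}
Fix $z\in Z$. The matrix $DP(z)-D\Psi(z)$ has squared Frobenius norm at most $Ns^4/4$, so at most $Ns^2$ of its singular values exceed $s/2$. Also, $|D\Psi(z)v|_2\ge s|v|_2$ on a subspace of codimension at most $k$. It follows that $|DP(z)v|_2\ge s|v|_2/2$ on a subspace of codimension at most $k'$. Let $q$ be the number of singular values of $B:=(2/s)DP(z)$ that are at least $1$. Then $q\ge N-k'>0$.

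\emph{Step 2: choice of a minor.}
Let $\lambda_i$ be the singular values of $B$. The sum of the squares of the $q\times q$ minors of $B$ is the $q$-th elementary symmetric function of the $\lambda_i^2$. It is therefore at least
\[
\prod_i\max\{1,\lambda_i^2\}\ge2^{-N}\det(I+B^\top B).
\]
There are at most $4^N$ such minors. Moreover, $\det(I+B^\top B)$ is the sum of the squares of all minors of $B$, including the empty one, so it does not increase when $B$ is replaced by a submatrix. Hence there are sets $\cI$ of rows and $\cJ$ of columns, both of size $q$, such that $\tilde B:=B_{\cI\cJ}$ satisfies
\begin{equation}\label{eq:minor}
(\det\tilde B)^2\ge8^{-N}\det(I+\tilde B^\top\tilde B).
\end{equation}

\emph{Step 3: the image of a small neighborhood is large.}
Regard $\R^\cJ$ as a coordinate subspace of $\R^N$, and let $P_\cI$ consist of the components of $P$ in $\cI$. Define
\[
E:=\{v\in\R^\cJ:|v|\le s,\ |\tilde Bv|\le s\},\qquad\psi(v):=\det\big(DP(z+v)\big)_{\cI\cJ}.
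\]
By \eqref{eq:taylor}, every $v\in E$ satisfies $|P_\cI(z+v)|\le s^2+s^2/2+4s^2$. So $P_\cI(z+E)$ lies in the cube $Q_\cI:=[-6s^2,6s^2]^\cI$.

Vaaler's theorem, applied to the graph of $\tilde B$ in $\R^{2q}$, gives $\vol(E)\det(I+\tilde B^\top\tilde B)^{1/2}\ge(2s)^q$. Since $\psi(0)=(s/2)^q\det\tilde B$, \eqref{eq:minor} yields
\begin{equation}\label{eq:vaaler}
|\psi(0)|\vol(E)\ge3^{-N}s^{2q}.
\end{equation}

The polynomial $\psi$ has degree at most $\ell:=rN$. Lagrange interpolation at the nodes $t_i=(\ell+i)/(2\ell)\in[1/2,1]$, $0\le i\le\ell$, gives $\psi(0)=\sum_i\omega_i\,\psi(t_iv)$ for all $v$, where
\[
\sum_i|\omega_i|=\sum_i\prod_{j\ne i}\frac{\ell+j}{|j-i|}\le\sum_i\frac{(2\ell)^\ell}{i!\,(\ell-i)!}=\frac{(4\ell)^\ell}{\ell!}\le(4e)^\ell .
\]
Integrating over $v\in E$ and using $t_iE\subset E$, we obtain
\[
|\psi(0)|\vol(E)\le2^N(4e)^{rN}\int_E|\psi| .
\]
By the area formula and B\'ezout's inequality, $\int_E|\psi|\le r^N\vol\big(P_\cI(z+E)\big)$. Together with \eqref{eq:vaaler}, these estimates give
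\begin{equation}\label{eq:frac}
\vol\big(P_\cI(z+E)\big)\ge c^N\vol(Q_\cI),\qquad c:=\big(72\,r\,(4e)^r\big)^{-1}.
\end{equation}

\emph{Step 4: averaging over level sets.}
Let $Y\subset Z$ be a maximal set with pairwise distances greater than $\delta/2$. The closed balls of radius $\delta/2$ about its points cover $Z$, so it suffices to bound $\#Y$. The preceding steps assign a row set $\cI$ and a set $E=E_z$ to each $z\in Y$. Split $Y$ into at most $2^N$ sets $Y_\cI$ according to the row set, and consider a nonempty one.

By \eqref{eq:frac}, a uniformly distributed point of $Q_\cI$ belongs on average to at least $c^N\#Y_\cI$ of the sets $P_\cI(z+E_z)$, $z\in Y_\cI$. By Sard's theorem, some regular value $b$ of $P_\cI:\R^N\to\R^\cI$ belongs to at least that many. The corresponding points $z$ lie within $s\le\delta$ of $P_\cI^{-1}(b)\cap[-2,2]^N$.

Since $N-\#\cI\le k'$, Lemma~\ref{lem:var} places these points in at most $(32r)^N\delta^{-k'}$ cubes of side $3\delta$. Each such cube contains at most $6^N$ points of $Y$. Summing over $\cI$ gives $\#Y\le(384r/c)^N\delta^{-k'}$, as required. \qed

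\subsection{Proof of Lemma~\ref{lem:unif}}
Fix $p$ and write $S_u(L):=S(f_{p,u},\varepsilon,L,X)$. Positive invariance of $X$ gives
\begin{equation}\label{eq:sub}
S_u(L+L')\le S_u(L)\,S_{u(L+\cdot)}(L').
\end{equation}
On a bounded time interval, the solution depends continuously on $(x,u)\in X\times\cU_p$, where $\cU_p$ carries the weak-$*$ topology, which is metrizable on it. Indeed, the solutions form a precompact family, and since $f_p$ is affine in $u$, one can pass to the limit in the integral equation.

For each $u\in\cU_p$, choose $L_u\ge1$ with $S(f_{p,u},\varepsilon/2,L_u,X)\le e^{(H_p+\eta/2)L_u}$. The same cover has $L_u$-diameters at most $\varepsilon$ for all inputs in a neighborhood of $u$. By compactness, there is an $L_*$ such that every $u\in\cU_p$ satisfies $S_u(L')\le e^{(H_p+\eta/2)L'}$ for some $L'\in[1,L_*]$.

Apply this to $u$ and its successive shifts until the total time first reaches $L$. By \eqref{eq:sub}, $S_u(L)\le e^{(H_p+\eta/2)(L+L_*)}$. This is at most $e^{(H_p+\eta)L}$ for all large $L$, and $\cP$ is finite. \qed

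\subsection{Proof of Lemma~\ref{lem:input}}
There is a constant $b>0$, depending only on the library, such that $|y|\le b$ and $|\dot y|\le b$ along all solutions from $K$. Put $\varrho:=b\sqrt{ml}$. Choose $\tau$ such that $1/\tau$ is a positive integer and $(4a+2)\,b\sqrt l\,\tau\le\beta$. Divide $\Delta$ into intervals of length $\tau$. For one such interval $\Delta'=[t_1,t_1+\tau]$, define
\[
W:=\frac1\tau\int_{\Delta'}A(t)^\top A(t)\,dt,\qquad|v|_W:=(v^\top Wv)^{1/2}.
\]
Let $\Pi$ be the spectral projection of $W$ for the eigenvalues greater than $\tau^2$. Its rank $k$ satisfies
\[
k\le\tau^{-2}\operatorname{tr}W=\tau^{-3}\int_{\Delta'}\|A\|_\Fr^2\,dt .
\]
Since $\|A\|\le a$, every solution satisfies
\[
|\Pi y(t_1)|_W\le|y(t_1)|_W\le a\varrho,\qquad|(I-\Pi)y(t_1)|_W\le\tau\varrho .
\]
In the range of $\Pi$, the $|\cdot|_W$-ball of radius $a\varrho$ can be covered by at most $(3/\tau)^k$ balls of radius $\tau a\varrho$. Classify the solutions by a ball that contains $\Pi y(t_1)$. Two solutions in one class then satisfy $|y(t_1)-\bar y(t_1)|_W\le2(a+1)\tau\varrho$.

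On $\Delta'$ we also have $|A(t)(y(t)-y(t_1))|_2\le a\tau\varrho$, and likewise for $\bar y$. Since $u-\bar u=A(y-\bar y)$, the triangle inequality gives
\[
\Big(\frac1\tau\int_{\Delta'}|u-\bar u|_2^2\,dt\Big)^{1/2}\le(4a+2)\,\tau\varrho\le\beta\sqrt m .
\]
The common refinement of these partitions over all $\Delta'$ proves the lemma with $C_\beta=\tau^{-3}\log(3/\tau)$. \qed

\end{document}
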